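# Bias and Asymptotic Rates in Variance-Reduced Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVAG is a variance-reduced stochastic gradient method whose bias is set by a weight $\theta$, with SAG at $\theta=1$ and SAGA at $\theta=n$. Morin and Giselsson conjectured that, for a fixed step-size, its asymptotic rate does not depend on $\theta$. We study this conjecture for averages of $n$ convex $L$-smooth functions, all $\theta\in[1,n]$, and all step-sizes $\lambda<1/(2L)$. We show that SVAG follows gradient descent over an infinite horizon, even without strong convexity or a minimizer. Suppose the objective is bounded below and the worst-case rate of gradient descent on one of its sublevel sets is polynomial, or more generally regularly varying. Then SVAG has the same worst-case rate for every such $\theta$, including the leading constant. For linear rates the conjecture is false as an exact statement. On quadratics with smallest positive eigenvalue $\mu\le1/(4n\lambda)$, it holds for generic initial states up to a relative error $\mathcal O(n\lambda\mu)$, and this order is attained. For cocoercive operators that are not gradients, it fails already at leading order.

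## 1 Introduction

SAG [2] and SAGA [3] minimize a finite sum by evaluating one gradient per iteration and keeping the most recent gradient of every term in a table. They differ only in the weight given to the new gradient, which makes the SAGA update unbiased and the SAG update biased. Their standard guarantees are worst-case bounds over a class of problems. Such bounds cannot tell whether the bias matters on any particular problem.

Morin and Giselsson [1] introduced SVAG, in which this weight is a free parameter, to study the question. They showed that bias forces small step-sizes for general cocoercive operators. Their optimization experiments gave a different picture. Runs with different weights separated at first, but in most cases they later decayed at the same rate. This led them to conjecture that the weight has no influence on the asymptotic rate once the step-size is fixed [1, Section 4.2]. We address the conjecture by comparing each run of SVAG with gradient descent on the same problem.

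### 1.1 Problem and Algorithm

We consider the minimization of

$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^N,$$

where $n\ge2$ and each $f_i$ is convex with an $L$-Lipschitz gradient.

> **Algorithm 1 (SVAG [1]).** Given $x^0,y_1^0,\dots,y_n^0\in\mathbb R^N$, a step-size $\lambda>0$ and an innovation weight $\theta$, repeat for $k=0,1,\dots$
>
> 1. Draw $i^k$ uniformly from $\{1,\dots,n\}$, independently of the past.
> 2. With $\bar y^k=\frac1n\sum_i y_i^k$, set $x^{k+1}=x^k-\lambda\big(\tfrac\theta n(\nabla f_{i^k}(x^k)-y_{i^k}^k)+\bar y^k\big)$.
> 3. Set $y_{i^k}^{k+1}=\nabla f_{i^k}(x^k)$, and $y_j^{k+1}=y_j^k$ for $j\ne i^k$.

We call any $n$ consecutive iterations an epoch. Gradient descent with the same step-size is the iteration of

$$T=\mathrm{Id}-\lambda\nabla F .$$

One application of $T$ costs as many gradient evaluations as an epoch of SVAG. We will nevertheless compare the two methods iteration by iteration.

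### 1.2 Contribution

The positive results below hold for all $\theta\in[1,n]$ and $\lambda\le(1-\delta)/(2L)$, where $\delta\in(0,1)$ is arbitrary. The constant $C$ depends only on $\delta$.

**SVAG follows gradient descent for all time.** If $y_i^0=\nabla f_i(x^0)$, then Theorem 3.1 gives

$$\sup_{k\ge0}\ \mathbb E\|x^k-T^kx^0\|^2\le C\lambda^2n^2\|\nabla F(x^0)\|^2 .\tag{1}$$

The accumulated effect of bias and noise is thus at most of the order of the distance covered in one epoch at the initial speed. This order cannot be improved. The next three results also assume that $F$ is bounded below.

**The bias is visible for logarithmically many epochs.** Fix a target accuracy $\varepsilon$. At all but $\mathcal O(n\log(1/\varepsilon))$ iterations in expectation, gradient descent from the current iterate predicts all future epoch averages of the objective. The prediction error is at most a prescribed fraction of the larger of $\varepsilon$ and the current optimality gap (Theorem 3.2). This yields a problem-dependent complexity bound (Corollary 3.1).

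**The conjecture holds for regularly varying rates.** Suppose the worst-case gap of gradient descent over a sublevel set of the given $F$ is asymptotic to a regularly varying function, such as $ck^{-\beta}$. Then almost every run of SVAG obeys the same asymptotic bound, with the same constant. The bound is attained, in the worst case over starting points, for every $\theta$ (Theorem 3.3). For separable logistic regression we find the exact asymptotics of almost every run, and they do not involve $\theta$ (Proposition 4.2).

**For linear rates it holds only to leading order.** Under a Polyak–Łojasiewicz inequality with constant $\mu\le1/(4n\lambda)$, the exponent of the rate is at least $2\lambda\mu(1-Cn\lambda\mu)$. On quadratics it is generically at most $2\lambda\mu(1+6n\lambda\mu)$ (Theorem 3.4). A scalar example shows that the correction does depend on $\theta$.

Cocoercivity alone does not give these results. Section 4.1 exhibits arbitrarily slow cocoercive problems on which both SAG and SAGA converge, but with exponents that differ by a factor of order $n$.

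### 1.3 Related Work

The closest work is [1]. Its Theorem 3.2 proves convergence and best-iterate rates $\mathcal O(1/k)$ when a minimizer exists. The admissible step-size there is $\lambda<1/(2L)$ for SAG and SAGA, but it is of order $1/(nL)$ for $\theta=n/2$.

Driggs, Liang and Schönlieb [4] cover biased estimators with a proximal term, with step-sizes of order $1/(nL)$ and complexity $\mathcal O(nL/\varepsilon)$ for biased SAGA. Zhu, Heath and Mitra [5] give a common analysis of SAG, SAGA and the incremental aggregated gradient method. The complexity $\mathcal O(n\log(1/\varepsilon)+L/\varepsilon)$ is known for an unbiased method with doubling epoch lengths [6]. These are all bounds over problem classes. Poon, Liang and Schönlieb [7] obtain problem-dependent local linear rates for SAGA under nondegeneracy conditions.

The time-uniform comparisons in [8, 9] rest on contraction or hyperbolicity. Orvieto and Lucchi [8] compare algorithms with differential equations, and their bound for merely convex functions grows with the horizon. Yuan, Ying and Sayed [9] compare stochastic gradient methods with and without momentum, for strongly convex problems and small steps. Kim and Alacaoglu [10] use a deterministic reference sequence to analyze anchored stochastic methods.

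For separable logistic regression, convergence to the maximum-margin direction is known for gradient descent [11], stochastic gradient descent [12] and variance-reduced steepest descent [13]. Our treatment of gradient descent in that example uses a monotonicity idea of Ji and Telgarsky [14].

Our proof also draws on earlier ideas. We view SVAG as quasi-hyperbolic momentum [15] applied to the SAGA estimator. The sequence $z^k$ below is implicit in [1, Lemma 3.3], and $w^k$ modifies the point used in [1, Lemma 3.4]. The convexity argument along the line through these points is related to the analysis of schedule-free methods [16]. We control the table as in [1, 17], and we average affine minorants as in estimate sequences [18]. The main new step is to measure the bias against minorants averaged along a moving gradient descent trajectory, in Lemmas 3.2–3.4.

## 2 Preliminaries and Notation

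We write $\mathbb E_k$ and $\mathbb P_k$ for expectation and probability given $i^0,\dots,i^{k-1}$. We set $h=\lambda n$ and $0^0=1$. Let

$$D(x,u)=F(x)-F(u)-\langle\nabla F(u),x-u\rangle,\qquad P(x,u)=\langle\nabla F(x)-\nabla F(u),x-u\rangle .$$

Then $0\le D(x,u)\le D(x,u)+D(u,x)=P(x,u)$, and hence

$$|F(x)-F(u)|\le\|\nabla F(u)\|\,\|x-u\|+P(x,u).\tag{2}$$

Applying the standard inequalities for smooth convex functions [18, Theorem 2.1.5] to each $f_i$ gives

$$\|\nabla F(x)-\nabla F(u)\|^2\le\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(u)\|^2\le\min\{2LD(x,u),\,LP(x,u)\}.\tag{3}$$

The following facts about gradient descent are classical.

**Proposition 2.1.** *Let $\lambda\le1/L$. For all $x,u\in\mathbb R^N$ and $k\ge1$:*

*(i) $\|Tx-Tu\|^2\le\|x-u\|^2-\lambda P(x,u)$ and $\|\nabla F(Tx)\|\le\|\nabla F(x)\|$.*

*(ii) $F(Tx)\le F(x)-\frac\lambda2\big(\|\nabla F(x)\|^2+\|\nabla F(Tx)\|^2\big)$.*

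*(iii) $F(T^kx)\le F(u)+\|x-u\|^2/(2\lambda k)$. In particular, $F(T^kx)\to\inf F$.*

*Proof.* For (i), expand the square and use (3), and then take $u=Tx$. For (ii), write $F(x)-F(Tx)=\lambda\langle\nabla F(Tx),\nabla F(x)\rangle+D(x,Tx)$ and use $D(x,Tx)\ge\frac\lambda2\|\nabla F(x)-\nabla F(Tx)\|^2$. By (ii) and convexity, $2\lambda(F(Tx)-F(u))\le\|x-u\|^2-\|Tx-u\|^2$. Summing this along the trajectory, on which $F$ decreases, gives (iii). ∎

We measure the progress available within one epoch by

$$\Lambda(x)=F(x)-F(\hat x),\qquad \hat x=\operatorname{prox}_{hF}(x),$$

where $\hat x$ is characterized by $x-\hat x=h\nabla F(\hat x)$.

**Proposition 2.2.** *Let $\lambda\le1/(2L)$. For all $x,u\in\mathbb R^N$,*

$$\tfrac\lambda2\|\nabla F(x)\|^2\le\Lambda(x)=D(x,\hat x)+h\|\nabla F(\hat x)\|^2\le2D(x,u)+h\|\nabla F(u)\|^2 .$$

*Proof.* The equality follows from $x-\hat x=h\nabla F(\hat x)$. The lower bound follows from $\|\nabla F(x)\|^2\le2\|\nabla F(\hat x)\|^2+4LD(x,\hat x)$. For the upper bound,

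$$\Lambda(x)=D(x,u)-D(\hat x,u)+h\langle\nabla F(u),\nabla F(\hat x)\rangle\le D(x,u)+\tfrac h2\|\nabla F(u)\|^2+\tfrac12\Lambda(x).\qquad∎$$

We also use Ville's inequality: a nonnegative supermartingale $(Y^k)$ satisfies $\mathbb P(\sup_kY^k>t)\le\mathbb EY^0/t$ for all $t>0$.

## 3 Convergence

**Assumption 3.1.** Each $f_i$ is convex and $L$-smooth, $\theta\in[1,n]$, and $0<\lambda\le(1-\delta)/(2L)$ for some $\delta\in(0,1)$.

**Assumption 3.2.** Assumption 3.1 holds and $F$ is bounded below. We then write $\Delta(x)=F(x)-\inf F$.

From now on, $C\ge1$ denotes a constant that depends only on $\delta$ and may change from line to line. Our bounds are expressed through

$$W^k=\Lambda(x^k)+h\|\bar y^k\|^2+\frac\lambda n\sum_{i=1}^n\|y_i^k-\nabla f_i(x^k)\|^2,\qquad H^k=\Delta(x^k)+W^k .$$

The quantity $W^k$ is small when the method moves slowly and its table is accurate, even if the gap $\Delta(x^k)$ is large. If $y_i^0=\nabla f_i(x^0)$ for all $i$, then $W^0\le2h\|\nabla F(x^0)\|^2$ by Proposition 2.2.

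### 3.1 Reformulation

Assumption 3.1 is in force throughout this subsection. Let $g^k=\nabla f_{i^k}(x^k)-y_{i^k}^k+\bar y^k$, so that $\mathbb E_kg^k=\nabla F(x^k)$. Algorithm 1 gives

$$\bar y^{k+1}=\bar y^k+\tfrac1n(g^k-\bar y^k),\qquad x^{k+1}=x^k-\lambda\bar y^k-\lambda\theta(\bar y^{k+1}-\bar y^k).\tag{4}$$

Define

$$r^k=(1-\tfrac1\theta)^k\bar y^0,\qquad m^k=\bar y^k-r^k,\qquad z^k=x^k-\lambda(n-\theta)\bar y^k,\qquad w^k=x^k+\lambda\theta m^k .$$

By (4),

$$z^{k+1}=z^k-\lambda g^k,\qquad w^{k+1}=w^k-\lambda m^k=x^k+\lambda(\theta-1)m^k,\qquad w^0=x^0 .\tag{5}$$

Thus $z^k$ takes unbiased steps, although the gradient is evaluated at $x^k$, while $w^{k+1}$ does not depend on $i^k$ at all.

We compare SVAG with the deterministic trajectory $u^k=T^k\operatorname{prox}_{hF}(x^0)$. Put $q^k=\nabla F(u^k)$ and $\rho=\|q^0\|$. Propositions 2.1 and 2.2 give

$$\|q^k\|\le\rho,\qquad\|x^0-u^0\|=h\rho,\qquad D(x^0,u^0)+h\rho^2=\Lambda(x^0).\tag{6}$$

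The differences between the two methods are

$$d^k=g^k-q^k,\qquad a^k=\mathbb E_kd^k=\nabla F(x^k)-q^k,$$

$$P^k=P(x^k,u^k),\qquad B^k=\frac1n\sum_{i=1}^n\|y_i^k-\nabla f_i(u^k)\|^2 .$$

Finally, set $\eta=\delta/20$ and $M=n/\eta$, and average the Bregman distances along $(u^k)$:

$$G^0=D(\cdot,u^0),\qquad G^{k+1}=(1-\tfrac1M)G^k+\tfrac1MD(\cdot,u^k).$$

Each $G^k$ is nonnegative and convex. It equals $F$ minus an affine function, whose slope we call $p^k$. With $e^k=p^k-q^k$ and $\gamma^k=G^k(u^k)$, we have $p^0=q^0$ and $p^{k+1}=p^k-e^k/M$. It follows that

$$2\langle e^k,p^k\rangle=M\big(\|p^k\|^2-\|p^{k+1}\|^2\big)+\tfrac1M\|e^k\|^2 .\tag{7}$$

The function $D(\cdot,u^k)-G^k$ is affine, and $G^k\ge0$. Therefore

$$D(x,u^k)-G^k(x)=\langle e^k,x-u^k\rangle-\gamma^k,\qquad\langle e^k,x^k-u^k\rangle\le P^k+\gamma^k .\tag{8}$$

The next three lemmas control the noise, the lag of the averages, and the bias.

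**Lemma 3.1.** *Let $\nu^k=\frac1n\sum_i\|\nabla f_i(u^{k+1})-\nabla f_i(u^k)\|^2$. Then $\sum_k\nu^k\le\rho^2$, and*

$$\mathbb E_k\|d^k\|^2+(2+6\eta)n\,(\mathbb E_kB^{k+1}-B^k)\le(4+9\eta)LP^k-\eta B^k+\frac{5n^2}\eta\nu^k .$$

**Lemma 3.2.** *We have $\|p^k\|\le\rho$ for all $k$, $\ \sum_k\gamma^k\le\frac12\lambda M^2\rho^2$, and $\sum_k\|e^k\|^2\le2M\rho^2$.*

**Lemma 3.3.** *For all $k$,*

$$G^{k+1}(w^{k+1})-G^k(w^k)\le-\lambda\langle a^k,m^k\rangle+\frac{P^k}M+\lambda\Big(1+\frac{\theta-1}M\Big)\langle e^k,m^k\rangle .$$

*Proof of Lemma 3.1.* By (3) and Proposition 2.1(i),

$$\sum_k\nu^k\le L\sum_kP(u^{k+1},u^k)\le\frac L\lambda\|u^1-u^0\|^2\le\rho^2 .$$

The vector $d^k$ equals $\nabla f_{i^k}(x^k)-\nabla f_{i^k}(u^k)$ minus the centered version of $y_{i^k}^k-\nabla f_{i^k}(u^k)$. Hence $\mathbb E_k\|d^k\|^2\le2LP^k+2B^k$.

Each table entry is replaced with probability $1/n$, so

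$$\mathbb E_k\sum_i\|y_i^{k+1}-\nabla f_i(u^k)\|^2\le(n-1)B^k+LP^k .$$

We pass from $u^k$ to $u^{k+1}$ by Young's inequality with weights $1+\eta/n$ and $1+n/\eta$. This gives

$$n(\mathbb E_kB^{k+1}-B^k)\le-(1-\eta)B^k+(1+\eta)LP^k+\frac{2n^2}\eta\nu^k .$$

Multiply by $2+6\eta$ and add the bound on $\mathbb E_k\|d^k\|^2$. Since $\eta\le1/20$, we have $(2+6\eta)(1-\eta)\ge2+\eta$, $\ (2+6\eta)(1+\eta)\le2+9\eta$, and $2(2+6\eta)\le5$. ∎

*Proof of Lemma 3.2.* The vector $p^k$ is a convex combination of the $q^j$, so $\|p^k\|\le\rho$. Using $G^{k+1}(u^k)=(1-1/M)\gamma^k$ and Proposition 2.1(ii),

$$\begin{aligned}\gamma^{k+1}&=(1-\tfrac1M)\gamma^k+F(u^{k+1})-F(u^k)+\lambda\langle p^{k+1},q^k\rangle\\&\le(1-\tfrac1M)\gamma^k+\tfrac\lambda2\big(\|p^{k+1}\|^2-\|q^{k+1}\|^2\big).\end{aligned}$$

By (7) and $M\ge2$,

$$\|p^j\|^2-\|q^j\|^2=2\langle e^j,p^j\rangle-\|e^j\|^2\le M\big(\|p^j\|^2-\|p^{j+1}\|^2\big)-\tfrac12\|e^j\|^2 .$$

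Insert this with $j=k+1$ and sum over $k$. Since $\gamma^0=0$, $e^0=0$ and $\gamma^k\ge0$, we obtain

$$\frac1M\sum_k\gamma^k+\frac\lambda4\sum_k\|e^k\|^2\le\frac{\lambda M}2\rho^2 .\qquad∎$$

*Proof of Lemma 3.3.* The function $t\mapsto G^k(x^k+\lambda tm^k)$ is convex, with derivative $\lambda\langle a^k-e^k,m^k\rangle$ at $t=0$. Since $\theta\ge1$, its increment over $[\theta-1,\theta]$ is at least this derivative. By (5), this means that

$$G^k(w^{k+1})-G^k(w^k)\le-\lambda\langle a^k-e^k,m^k\rangle .$$

By (5) and (8),

$$G^{k+1}(w^{k+1})-G^k(w^{k+1})=\frac{\langle e^k,w^{k+1}-u^k\rangle-\gamma^k}M\le\frac{P^k+\lambda(\theta-1)\langle e^k,m^k\rangle}M .$$

Adding the two inequalities proves the claim. ∎

These estimates combine into a Lyapunov inequality, which in turn controls $W^k$.

**Lemma 3.4.** *Let $Z^k=\lambda P^k+\lambda h\|\bar y^k-q^k\|^2+\lambda^2B^k$. There is a nonnegative supermartingale $(Y^k)$ with $Y^0\le ChW^0$ such that, for all $k$,*

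$$h^2\rho^2+\|x^k-u^k\|^2+\sum_{j<k}Z^j\le Y^k .$$

**Lemma 3.5.** *Let Assumption 3.2 hold. For integers $k>s\ge0$,*

$$\mathbb E_sW^k\le CnW^s,\qquad\mathbb E_s\sum_{j\ge s}W^j\le CnH^s,\qquad\mathbb E_sW^k\le\frac{Cn^2}{k-s}H^s .$$

*The second bound also holds for a stopping time $s$, on the event $s<\infty$.*

*Proof of Lemma 3.4.* Put

$$A=\lambda(n-\theta)+\eta h,\qquad\chi=2\lambda A\Big(1+\frac{\theta-1}M-\eta^2\Big).$$

Then $0<A\le(1+\eta)h$ and $0<\chi\le3\lambda h$. Let $v^k=\bar y^k-p^k$ and

$$\xi^k=x^k-u^k-Am^k+\eta hv^k=z^k-u^k-\eta hp^k+Ar^k .\tag{9}$$

The Lyapunov function is

$$V^k=\|\xi^k\|^2+\eta h^2\|v^k\|^2+2A\,G^k(w^k)+(1+5\eta)(2+6\eta)\lambda hB^k+\tfrac12\chi M\|p^k\|^2 .$$

All five terms are nonnegative.

*Updates.* Let $\alpha_k=\frac1\theta(1-\frac1\theta)^k$, so that $\sum_k\alpha_k=1$ and $r^{k+1}=r^k-\alpha_k\bar y^0$. We omit the superscript $k$ where no confusion can arise. From (4), (5), the second expression in (9), and $h/M=\eta\lambda$,

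$$\xi^{k+1}=\tilde\xi-\alpha_kA\bar y^0,\qquad\tilde\xi:=\xi-\lambda d+\eta^2\lambda e,\qquad v^{k+1}=v+\tfrac1n\big(d-v-(1-\eta)e\big).$$

Let $\tilde V$ denote $V^{k+1}$ with $\tilde\xi$ in place of $\xi^{k+1}$. By Young's inequality,

$$V^{k+1}\le(1+\alpha_k)\big(\tilde V+\alpha_kA^2\|\bar y^0\|^2\big).\tag{10}$$

*One step.* We expand $\|\tilde\xi\|^2$ using the first expression in (9), the inequality in (8), and $\|d-\eta^2e\|^2\le(1+\eta)\|d\|^2+\|e\|^2$. This gives

$$\begin{aligned}\mathbb E_k\|\tilde\xi\|^2-\|\xi\|^2\le{}&-2\lambda P+2\lambda A\langle a,m\rangle-2\eta\lambda h\langle a,v\rangle\\&+2\eta^2\lambda(P+\gamma)-2\eta^2\lambda A\langle e,m\rangle+2\eta^3\lambda h\langle e,v\rangle\\&+(1+\eta)\lambda^2\mathbb E_k\|d\|^2+\lambda^2\|e\|^2 .\end{aligned}\tag{11}$$

Next, $\|d-v-(1-\eta)e\|^2\le2\|v\|^2+4\|d\|^2+4\|e\|^2$ and $2\lambda^2\le\lambda h$. Hence

$$\begin{aligned}\eta h^2\big(\mathbb E_k\|v^{k+1}\|^2-\|v\|^2\big)\le{}&2\eta\lambda h\langle a,v\rangle-\eta\lambda h\|v\|^2+2\eta\lambda h\|e\|\|v\|\\&+4\eta\lambda^2\mathbb E_k\|d\|^2+4\eta\lambda^2\|e\|^2 .\end{aligned}\tag{12}$$

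By (7),

$$\tfrac12\chi M\big(\|p^{k+1}\|^2-\|p\|^2\big)=-\chi\langle e,p\rangle+\frac{\chi}{2M}\|e\|^2 .\tag{13}$$

Now add (11), (12), (13), Lemma 3.3 multiplied by $2A$, and Lemma 3.1 multiplied by $(1+5\eta)\lambda^2$. The terms in $\langle a,m\rangle$, $\langle a,v\rangle$ and $\mathbb E_k\|d\|^2$ cancel. The terms in $\langle e,m\rangle$ and $\langle e,p\rangle$ add up to $\chi\langle e,m-p\rangle=\chi\langle e,v-r\rangle$. The coefficient of $\lambda P$ is at most

$$-2+2\eta^2+2\eta(1+\eta)+(1+5\eta)(4+9\eta)\frac{1-\delta}2\le-2\delta+19\eta\le-\delta .$$

We are left with

$$\begin{aligned}\mathbb E_k\tilde V-V\le{}&-\delta\lambda P-\eta\lambda h\|v\|^2-\eta\lambda^2B+4\lambda h\|e\|\big(\|v\|+\|r\|\big)\\&+C\big(\lambda\gamma+\lambda h\|e\|^2+h^2\nu\big).\end{aligned}$$

We use $4\|e\|\|v\|\le\frac\eta2\|v\|^2+\frac8\eta\|e\|^2$ and $\|\bar y-q\|^2\le2\|v\|^2+2\|e\|^2$. Together with (10), this yields

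$$\mathbb E_kV^{k+1}\le(1+\alpha_k)\big(V^k-\tfrac\eta4Z^k+c_k\big),\tag{14}$$

where

$$c_k=C\big(\lambda\gamma^k+\lambda h\|e^k\|^2+\lambda h\|r^k\|^2+h^2\nu^k+\alpha_kh^2\|\bar y^0\|^2\big).$$

*Summation.* The numbers $c_k$ are deterministic. Lemmas 3.1 and 3.2, the bound $\sum_k\|r^k\|^2\le n\|\bar y^0\|^2$, and (6) give

$$\sum_kc_k\le Ch^2(\rho^2+\|\bar y^0\|^2)\le ChW^0 .$$

We also have $V^0\le ChW^0$. This follows from (6), since $m^0=0$, $\ v^0=\bar y^0-q^0$, $\ G^0(w^0)=D(x^0,u^0)$, and

$$\lambda B^0\le\frac{2\lambda}n\sum_i\|y_i^0-\nabla f_i(x^0)\|^2+4\lambda LD(x^0,u^0)\le2W^0 .$$

Let $\Pi_k=\prod_{j<k}(1+\alpha_j)\in[1,3]$. By (14),

$$\tilde Y^k=\frac{V^k}{\Pi_k}+\frac\eta4\sum_{j<k}\frac{Z^j}{\Pi_j}+\sum_{j\ge k}\frac{c_j}{\Pi_j}$$

is a nonnegative supermartingale, and $\tilde Y^0\le ChW^0$. Finally, (9) gives $x-u=\xi+(A-\eta h)v+A(p-r)$, so that $\|x^k-u^k\|^2\le C(V^k+hW^0)$. The lemma therefore holds with $Y^k=C(\tilde Y^k+hW^0)$. ∎

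*Proof of Lemma 3.5.* The indices are independent and identically distributed, and the initial state in Lemma 3.4 is arbitrary. By the strong Markov property we may take $s=0$. Proposition 2.2 and (3) bound the three terms of $W^k$ by

$$2P^k+h\|q^k\|^2,\qquad2h\|q^k\|^2+2h\|\bar y^k-q^k\|^2,\qquad2\lambda B^k+P^k,$$

respectively. Hence

$$hW^k\le3h^2\|q^k\|^2+3nZ^k\le3nY^{k+1},$$

which proves the first bound. The second follows from $\sum_k\mathbb EZ^k\le Y^0$ and $\lambda\sum_k\|q^k\|^2\le2\Delta(u^0)\le2\Delta(x^0)$. For the third, the first bound gives $\mathbb EW^k\le Cn\,\mathbb EW^j$ for every $j<k$. Average this over $j$ and apply the second bound. ∎

### 3.2 Convergence Theorems

Suppose that SVAG were stopped at iteration $s$ and continued by gradient descent. We measure the resulting change at iteration $k\ge s$ by

$$\mathcal E^{s,k}=\frac1h\|x^k-T^{k-s}x^s\|^2+\frac1n\sum_{j=k}^{k+n-1}\big|F(x^j)-F(T^{j-s}x^s)\big|,$$

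and we set $\mathcal E^s=\sup_{k\ge s}\mathcal E^{s,k}$. In particular,

$$|F(x^k)-F(T^{k-s}x^s)|\le n\,\mathcal E^{s,k}.\tag{15}$$

Unless stated otherwise, the initial state is arbitrary.

**Theorem 3.1.** *Let Assumption 3.1 hold. For all $s\ge0$ and $t>0$,*

$$\sup_{k\ge s}\mathbb E_s\,\mathcal E^{s,k}\le CW^s,\qquad\mathbb P_s(\mathcal E^s>t)\le\frac{CW^s}t .$$

**Theorem 3.2.** *Let Assumption 3.2 hold, and let $0<\kappa\le1$ and $0<\varepsilon\le H^0$. Call iteration $k$ exceptional if $\mathcal E^k>\kappa\max\{\Delta(x^k),\varepsilon\}$. The expected number of exceptional iterations in the entire run is at most*

$$\frac{Cn}\kappa\Big(1+\log\frac{H^0}\varepsilon\Big).$$

For $\ell>0$, let $k_{\rm GD}(\ell)$ be the least $k$ such that $\Delta(x)\le\ell$ implies $\Delta(T^kx)\le\ell/4$. If there is no such $k$, set $k_{\rm GD}(\ell)=\infty$.

**Corollary 3.1.** *Let Assumption 3.2 hold, and let $0<\varepsilon\le H^0$ and $0<\omega<1$. Put $\ell_j=2^{-j}C_1H^0/\omega$, for a suitable $C_1\ge2$ that depends only on $\delta$. Let $J$ be the least index with $\ell_J\le\varepsilon$. With probability at least $1-\omega$, the average of $\Delta(x^k)$ is at most $\varepsilon$ over every epoch that starts at or after iteration*

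$$\frac{CnJ}\omega+\sum_{j<J}k_{\rm GD}(\ell_j).$$

For the next theorem, fix a sublevel set $S=\{x:\Delta(x)\le\ell\}$ with $\ell>0$. The worst-case rate of gradient descent on this set is

$$\Phi(k)=\sup_{x\in S}\Delta(T^kx).$$

Let $\varphi:(0,\infty)\to(0,\infty)$ be nonincreasing and regularly varying. That is, there is a $\beta\ge0$ such that $\varphi(ct)/\varphi(t)\to c^{-\beta}$ as $t\to\infty$, for every $c>0$.

**Theorem 3.3.** *Let Assumption 3.2 hold.*

*(i) Almost surely, $\mathcal E^{2^j}\to0$ and $\Delta(x^k)\to0$. If $F$ has a minimizer, then also $\mathbb E\|\nabla F(x^k)\|^2=\mathcal O(k^{-2})$, with a problem-dependent constant.*

*(ii) If $\limsup_k\Phi(k)/\varphi(k)\le1$, then*

$$\limsup_{k\to\infty}\frac{\Delta(x^k)}{\varphi(k)}\le1\quad\text{almost surely.}$$

*(iii) If $\Phi(k)/\varphi(k)\to1$, there are points $x_{(k)}\in S$, independent of $\theta$, with the following property. The $k$th iterate of the run with $x^0=x_{(k)}$ and $y_i^0=\nabla f_i(x^0)$ satisfies*

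$$\mathbb E\Big|\frac{\Delta(x^k)}{\varphi(k)}-1\Big|\to0\quad\text{as }k\to\infty .$$

Linear rates are described by the exponent

$$\mathfrak r_\theta=-\limsup_{k\to\infty}\frac1k\log\mathbb E\,\Delta(x^k).$$

**Theorem 3.4.** *Let Assumption 3.2 hold, and let $0<\mu\le1/(4n\lambda)$.*

*(i) If $\|\nabla F(x)\|^2\ge2\mu\Delta(x)$ for all $x$, then $\mathfrak r_\theta\ge2\lambda\mu(1-Cn\lambda\mu)$.*

*(ii) If $F$ is quadratic and $\mu$ is the smallest positive eigenvalue of its Hessian, then (i) applies, and $\mathfrak r_\theta\le2\lambda\mu(1+6n\lambda\mu)$ for all initial states outside a hyperplane.*

Theorem 3.1 contains (1). It also shows that two runs with different weights, started from the same state, remain within $ChW^0$ of each other in mean squared distance at all times.

Theorem 3.2 holds whatever the convergence rate is. If a problem takes many more than $\log(1/\varepsilon)$ epochs to solve, then few of its iterations are exceptional. This agrees with the experiments in [1], where different weights kept different rates only on problems that were solved to machine precision.

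Corollary 3.1 converts bounds for gradient descent into bounds for SVAG. Suppose that $\{x:\Delta(x)\le\ell_0\}$ lies within distance $\varrho$ of the set of minimizers. Proposition 2.1(iii) then gives $k_{\rm GD}(\ell_j)\le\lceil2\varrho^2/(\lambda\ell_j)\rceil$. For $\lambda=1/(4L)$ and fixed $\omega$, the complexity is

$$\mathcal O\big(n\log(\ell_0/\varepsilon)+L\varrho^2/\varepsilon\big).$$

The additive form known from [6] thus holds for unmodified SAG, SAGA and every weight between them. Unlike the bound in [6], ours holds in probability and involves a sublevel radius rather than the initial distance.

*Proof of Theorem 3.1.* As before, we may take $s=0$. Write $\tilde u^k=T^kx^0$. By Proposition 2.1(i) and (6),

$$\|\tilde u^k-u^k\|^2+\lambda\sum_{j<k}P(\tilde u^j,u^j)\le h^2\rho^2 .$$

Lemma 3.4 then gives $\|x^k-\tilde u^k\|^2\le2Y^k$. Applying (2) twice with base point $u^j$,

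$$|F(x^j)-F(\tilde u^j)|\le\rho\|x^j-u^j\|+h\rho^2+P^j+P(\tilde u^j,u^j)\le\frac{2Y^j}h+P^j+P(\tilde u^j,u^j).$$

Moreover, $\lambda\sum_{j<k+n}\big(P^j+P(\tilde u^j,u^j)\big)\le Y^{k+n}$. Therefore

$$h\,\mathcal E^{0,k}\le2Y^k+\frac2n\sum_{j=k}^{k+n-1}Y^j+Y^{k+n}.$$

The right side has expectation at most $5Y^0\le ChW^0$. It is also at most $5\sup_jY^j$, so Ville's inequality gives the second claim. ∎

*Proof of Theorem 3.2.* By Theorem 3.1,

$$\mathbb P_k(k\text{ is exceptional})\le\min\Big\{1,\frac{CW^k}{\kappa\max\{\Delta(x^k),\varepsilon\}}\Big\}\le\frac{2CW^k}{\kappa\max\{H^k,\varepsilon\}} .$$

For the last step, note that $\max\{H^k,\varepsilon\}$ is at most $2\max\{\Delta(x^k),\varepsilon\}$ or at most $2W^k$.

Let $J=\lceil\log_2(H^0/\varepsilon)\rceil$. For $0\le j\le J$, let $s_j$ be the first $k$ with $H^k\le2^{-j}H^0$, and put $s_{J+1}=\infty$. For $s_j\le k<s_{j+1}$ we have $\max\{H^k,\varepsilon\}\ge2^{-j-1}H^0$. Lemma 3.5 at the stopping time $s_j$ gives

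$$\mathbb E\sum_{s_j\le k<s_{j+1}}\frac{W^k}{\max\{H^k,\varepsilon\}}\le\frac{Cn\,2^{-j}H^0}{2^{-j-1}H^0}=2Cn .$$

Summing over $j=0,\dots,J$ completes the proof. ∎

*Proof of Corollary 3.1.* Take $\kappa=1/8$. Say that level $\ell$ is *secured* at time $k$ if the average gap is at most $3\ell/4$ over every epoch that starts at or after $k$. Choose $C_1$ large enough. By Theorems 3.1 and 3.2 and Markov's inequality, with probability at least $1-\omega$, level $\ell_0$ is secured at time $k_0=0$ and there are at most $CnJ/\omega$ exceptional iterations. We work on this event.

Suppose that $\ell_j$ is secured at time $k_j$, where $j<J$. Every epoch from $k_j$ on contains at least $n/4$ iterations with gap at most $\ell_j$. Let $k_j'\ge k_j$ be the first such iteration that is not exceptional. If $[k_j,k_j')$ contains $N_j$ exceptional iterations, then $k_j'-k_j\le n+4N_j$.

Since $\ell_j>\varepsilon$, we have $\mathcal E^{k_j'}\le\ell_j/8$. From time $k_{j+1}=k_j'+k_{\rm GD}(\ell_j)$ on, every epoch therefore has average gap at most $\ell_j/4+\ell_j/8=3\ell_{j+1}/4$. So $\ell_{j+1}$ is secured at time $k_{j+1}$. The intervals $[k_j,k_j')$ are disjoint, and summing over $j<J$ gives the stated bound on $k_J$. ∎

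*Proof of Theorem 3.3.* In this proof, implied constants may depend on the problem and the initial state. In pathwise statements they may also depend on the run.

(i) By (15), Theorem 3.1 and Lemma 3.5, we have $\mathbb EH^k\le CnH^0$. The last bound of Lemma 3.5 gives $\mathbb EW^k=\mathcal O(1/k)$. Hence $\sum_j\mathbb P(\mathcal E^{2^j}>t)<\infty$ for every $t>0$, and $\mathcal E^{2^j}\to0$ almost surely. By (15) and Proposition 2.1(iii), $\limsup_k\Delta(x^k)\le n\mathcal E^{2^j}$ for every $j$. Thus $\Delta(x^k)\to0$.

If $x^\star$ is a minimizer, then $\|T^kx^0-x^\star\|\le\|x^0-x^\star\|$, so $\mathbb E\|x^k-x^\star\|^2$ is bounded by Theorem 3.1. With $s=\lfloor k/2\rfloor$,

$$\mathbb E\Delta(x^k)\le\frac{\mathbb E\|x^s-x^\star\|^2}{2\lambda(k-s)}+Cn\,\mathbb EW^s=\mathcal O(1/k).$$

Hence $\mathbb EH^k=\mathcal O(1/k)$. Lemma 3.5 with the same $s$ now gives $\mathbb EW^k=\mathcal O(k^{-2})$, and $\|\nabla F(x^k)\|^2\le2W^k/\lambda$ by Proposition 2.2.

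(ii) Write $H_j=H^{2^j}$. By Lemma 3.5 and Theorem 3.1, each of the events

$$\{W^{2^j}>j^22^{-j}H_{j-1}\},\qquad\{\mathcal E^{2^j}>j^2W^{2^j}\}$$

has probability $\mathcal O(j^{-2})$. By the Borel–Cantelli lemma and (i), the following holds almost surely for all large $j$:

$$x^{2^j}\in S,\qquad W^{2^j}+n\mathcal E^{2^j}\le\epsilon_jH_{j-1},\qquad\epsilon_j:=(1+nj^2)j^22^{-j}.\tag{16}$$

Fix such a run. By (15) and (16),

$$H_{j+1}\le\Phi(2^j)+\epsilon_jH_{j-1}+\epsilon_{j+1}H_j .$$

The ratios $\varphi(2^j)/\varphi(2^{j+1})$ are bounded. So $\tilde H_j=H_j/\varphi(2^j)$ satisfies

$$\tilde H_{j+1}\le\mathcal O(1)+o(1)\max\{\tilde H_{j-1},\tilde H_j\},$$

and it is therefore bounded. By (16), $\mathcal E^{2^j}=o(\varphi(2^j))$.

Now fix $c\in(0,1/2)$. For large $k$, let $s$ be the power of two in $(ck,2ck]$. Then

$$\Delta(x^k)\le\Phi(k-s)+n\mathcal E^s\le(1+o(1))\,\varphi((1-2c)k)+o(\varphi(ck)).$$

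Thus $\limsup_k\Delta(x^k)/\varphi(k)\le(1-2c)^{-\beta}$. Let $c\to0$.

(iii) For each fixed $c>0$, we have $\varphi(ck)/(ck\,\varphi(k))\to0$. A diagonal argument gives integers $s=s(k)\to\infty$ with $s=o(k)$ and $\Phi(s)/s=o(\varphi(k))$. Choose $x\in S$ with $\Delta(T^{k+2s}x)\ge(1-1/k)\Phi(k+2s)$, and set $x_{(k)}=T^{2s}x\in S$. Since $\varphi$ is monotone and regularly varying, $\Delta(T^kx_{(k)})/\varphi(k)\to1$.

By Proposition 2.1, $\lambda s\|\nabla F(x_{(k)})\|^2\le\Delta(T^sx)\le\Phi(s)$. The run started at $x_{(k)}$ therefore has $W^0\le2n\Phi(s)/s=o(\varphi(k))$. By (15) and Theorem 3.1,

$$\mathbb E|\Delta(x^k)-\Delta(T^kx_{(k)})|\le CnW^0=o(\varphi(k)).\qquad∎$$

*Proof of Theorem 3.4.* (i) By Proposition 2.1(ii),

$$\Delta(Tx)\le\frac{1-\lambda\mu}{1+\lambda\mu}\Delta(x)\le\exp(-2\lambda\mu)\Delta(x).$$

Fix $C$ so that Theorem 3.1 and Lemma 3.5 hold. Put $K=\exp(8)\,C$ and $U^k=\mathbb E\Delta(x^k)+K\,\mathbb EW^k$. Let $b$ be a multiple of $n$ with $1\le\lambda\mu b\le2$. For every $s$, those two results give

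$$\frac1b\sum_{j=s+b}^{s+2b-1}\mathbb E\Big[|F(x^j)-F(T^{j-s}x^s)|+KW^j\Big]\le C\,\mathbb EW^s+KCh\mu\,U^s .$$

The summand at some index $s'$ is at most the right side. Since $1\le\lambda\mu(s'-s)\le4$, it follows that

$$\begin{aligned}U^{s'}&\le\exp(-2\lambda\mu(s'-s))\,(1+K^2h\mu)\,U^s\\&\le\exp\big(-\lambda\mu(2-K^2h\mu)(s'-s)\big)\,U^s .\end{aligned}$$

Iterating from $s=0$ proves the claimed rate along a deterministic sequence of times with gaps less than $2b$. It extends to all $k$, because $\mathbb E\Delta(x^k)\le\mathbb E\Delta(x^s)+Cn\,\mathbb EW^s\le nU^s$ for $k\ge s$.

(ii) The inequality in (i) holds by diagonalizing the Hessian. Let $x^\star$ be a minimizer. Consider the components of $x^k-x^\star$ and $\bar y^k$ along a unit eigenvector with eigenvalue $\sigma=\mu$. By (4), the conditional mean of this pair after one step is obtained by multiplying with

$$\begin{bmatrix}1-\lambda\theta\sigma/n&-\lambda(1-\theta/n)\\ \sigma/n&1-1/n\end{bmatrix}.\tag{17}$$

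The eigenvalues of this matrix are the numbers $1+t$ with

$$nt^2+(1+\lambda\theta\sigma)t+\lambda\sigma=0 .\tag{18}$$

The left side is positive at $t=0$. Since $4h\mu\le1$, it is nonpositive at $t=-\lambda\mu(1+4h\mu)$. The eigenvalues $\zeta\ge\zeta'$ are therefore real, and $\zeta\ge1-\lambda\mu(1+4h\mu)\ge3/4$. Using $-\log(1-t)\le t+t^2$ on $[0,1/4]$, we get $-\log\zeta\le\lambda\mu(1+6h\mu)$.

Let $X^k$ be the mean of the first component. By the Cayley–Hamilton theorem,

$$X^{k+1}-\zeta'X^k=\zeta^k(X^1-\zeta'X^0).\tag{19}$$

The factor $X^1-\zeta'X^0$ is a nonconstant affine function of the initial state. Indeed, it depends on $\bar y^0$ if $\theta<n$, and it equals $(1/n-\lambda\mu)X^0$ if $\theta=n$. Where it is nonzero, $\limsup_k|X^k|^{1/k}\ge\zeta$. The claim follows from $\mathbb E\Delta(x^k)\ge\frac\mu2|X^k|^2$. ∎

## 4 Examples

We now show that the gradient assumption is needed and that the error terms above have the right order. One calculation serves both purposes. Identify $\mathbb R^2$ with $\mathbb C$, and replace every $\nabla f_i$ in Algorithm 1 by the operator $R_ix=\sigma x$, where $\sigma\in\mathbb C\setminus\{0\}$.

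**Proposition 4.1.** *Fix $n$, $\theta\in[1,n]$ and $\lambda>0$, and take $x^0=1$ and $y_i^0=\sigma$. Define $\mathfrak r_\theta$ with $|x^k|^2$ in place of $\Delta(x^k)$. As $\sigma\to0$,*

$$\mathfrak r_\theta=2\lambda\operatorname{Re}\sigma+\big(2(n-\theta)+1\big)\lambda^2\operatorname{Re}(\sigma^2)+\mathcal O(|\sigma|^3).$$

*Proof.* Equations (17)–(19) remain valid, with $X^k=\mathbb Ex^k$. Expanding the roots of (18), which are simple at $\sigma=0$, gives

$$\zeta=1-\lambda\sigma-(n-\theta)\lambda^2\sigma^2+\mathcal O(|\sigma|^3),\qquad\zeta'=1-\tfrac1n+\mathcal O(|\sigma|).\tag{20}$$

Since $X^1-\zeta'X^0\to1/n$, equation (19) and Jensen's inequality give $\mathfrak r_\theta\le-2\log|\zeta|$.

For the reverse bound, put $\psi^k=\mathbb E_kx^{k+1}-\zeta'x^k$ and $b^k=\sum_i|y_i^k-\sigma x^k|^2$. We have $\psi^k=(1-\lambda\sigma-\zeta')x^k+\mathcal O(\sqrt{b^k})$, so $|x^k|^2=\mathcal O(|\psi^k|^2+b^k)$. By Cayley–Hamilton, $\mathbb E_k\psi^{k+1}=\zeta\psi^k$. The index $i^k$ enters $\psi^{k+1}$ only through a bounded multiple of $\sigma x^k-y^k_{i^k}$. Hence

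$$\mathbb E_k|\psi^{k+1}|^2\le|\zeta|^2|\psi^k|^2+\mathcal O(b^k).$$

Next, $\mathbb E_k\sum_i|y_i^{k+1}-\sigma x^k|^2=(1-1/n)b^k$ and $\mathbb E_k|x^{k+1}-x^k|^2=\mathcal O(|\sigma|^2|x^k|^2+b^k)$. For small $\sigma$, Young's inequality gives

$$\mathbb E_kb^{k+1}\le\big(1-\tfrac1{3n}\big)b^k+\mathcal O(|\sigma|^4)\,|\psi^k|^2 .$$

Take $K'$ large and independent of $\sigma$. For small $\sigma$, the expectation of $|\psi^k|^2+K'b^k$ is then multiplied by at most $|\zeta|^2+\mathcal O(|\sigma|^4)$ in each step. Thus $\mathfrak r_\theta=-2\log|\zeta|+\mathcal O(|\sigma|^4)$, and (20) gives the expansion. ∎

### 4.1 Cocoercive Operators Case

Take the averaged rotations of [1, Section 4.1], that is, $\sigma=\frac L2(1+\exp(\mathrm i\tau))$ with $\tau\uparrow\pi$. They are $\frac1L$-cocoercive, since $\operatorname{Re}\sigma=|\sigma|^2/L$. We have $\operatorname{Re}(\sigma^2)=-|\sigma|^2+\mathcal O(|\sigma|^4)$, so Proposition 4.1 gives

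$$\mathfrak r_\theta=\frac{2\lambda|\sigma|^2}L\Big(1-\lambda L\big(n-\theta+\tfrac12\big)\Big)+\mathcal O(|\sigma|^3).$$

The bias now appears in the leading term. Choose $\lambda=1/(L(n+2))$, which satisfies the convergence condition $\lambda L(2+|n-\theta|)<1$ of [1, Theorem 3.1] for every $\theta\in[1,n]$. As $\tau\uparrow\pi$, the exponents of SAG and SAGA both tend to zero, but

$$\frac{\mathfrak r_1}{\mathfrak r_n}\to\frac5{2n+3}.$$

For gradients of convex quadratics and generic initial states, Theorem 3.4 forces the same ratio to tend to $1$ as $\mu\to0$.

### 4.2 Cocoercive Gradients Case

Take $\sigma=\mu>0$, which corresponds to $f_i(x)=\frac\mu2x^2$. Proposition 4.1 gives

$$\mathfrak r_\theta=2\lambda\mu\Big(1+\big(n-\theta+\tfrac12\big)\lambda\mu+\mathcal O(\mu^2)\Big).$$

Any two distinct weights therefore have different exponents when $\mu$ is small enough. This disproves the conjecture as an exact statement about linear rates. It also shows that the relative error of order $n\lambda\mu$ in Theorem 3.4 is attained.

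The same example shows that (1) has the right order. By (20), $X^1-\zeta=\mathcal O(\mu^2)$, so $X^k=\zeta^k+\mathcal O(\mu^2)$ uniformly in $k$. At $k=\lfloor1/(\lambda\mu)\rfloor$,

$$|\mathbb Ex^k-T^kx^0|=\exp(-1)\,\lambda(n-\theta)\mu+\mathcal O(\mu^2),$$

and here $\mu=|\nabla F(x^0)|$.

We end with logistic regression, one of the two test problems of [1]. Absorb the labels into the data vectors $a_i$, and let $f_i(x)=\log(1+\exp(-\langle a_i,x\rangle))$. Suppose that the data are separable, and let $x_{\rm m}$ be the point of least norm with $\langle a_i,x\rangle\ge1$ for all $i$. Then $\inf F=0$ is not attained, so the theorems of [1] do not apply.

**Proposition 4.2.** *Consider separable logistic regression with $L=\frac14\max_i\|a_i\|^2$. For every $\theta\in[1,n]$, every $0<\lambda<1/(2L)$ and every initial state, almost surely*

$$\frac{x^k}{\log k}\to x_{\rm m},\qquad\lambda k\,F(x^k)\to\|x_{\rm m}\|^2,\qquad\lambda k\,\|\nabla F(x^k)\|\to\|x_{\rm m}\| .$$

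*Proof.* Let $Q(x)=\frac1n\sum_i\exp(-\langle a_i,x\rangle)$ and $\Psi=\log Q$. The function $\Psi$ is convex and Lipschitz, and its gradient is Lipschitz. Since $-\nabla\Psi$ is a convex combination of the $a_i$, we have $\|\nabla\Psi\|\ge1/\|x_{\rm m}\|$. The conditions $F(x)\to0$ and $Q(x)\to0$ are equivalent, and in this limit

$$F=Q+\mathcal O(Q^2),\qquad\nabla F=Q\,\nabla\Psi+\mathcal O(Q^2).\tag{21}$$

First consider any gradient descent trajectory $(u^k)$. Put $t_k=\lambda Q(u^k)$ and $\varsigma_k=\|\nabla\Psi(u^k)\|$. Proposition 2.1 and (21) give $\sum_kt_k^2<\infty$ and

$$u^{k+1}=u^k-t_k\nabla\Psi(u^k)+\mathcal O(t_k^2).$$

Proposition 2.1(i), applied to $\Psi$, gives $\varsigma_{k+1}\le\varsigma_k+\mathcal O(t_k^2)$ for large $k$. Hence $\varsigma_k$ converges to some $\varsigma\ge1/\|x_{\rm m}\|$. From $t_{k+1}=t_k\exp(-t_k\varsigma_k^2+\mathcal O(t_k^2))$ we get $1/t_{k+1}-1/t_k\to\varsigma^2$, and so $kt_k\to\varsigma^{-2}$. It follows that

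$$\limsup_k\frac{\|u^k\|}{\log k}\le\frac1\varsigma\le\|x_{\rm m}\|,\qquad\langle a_i,u^k\rangle\ge-\log(nQ(u^k))=\log k+\mathcal O(1).$$

Every cluster point of $u^k/\log k$ therefore equals $x_{\rm m}$, and $\varsigma=1/\|x_{\rm m}\|$. We have shown that

$$\frac{u^k}{\log k}\to x_{\rm m},\qquad\Psi(u^k)+\log(\lambda k)\to\log\|x_{\rm m}\|^2,\qquad\|\nabla\Psi(u^k)\|\to\frac1{\|x_{\rm m}\|}.$$

These limits hold for every starting point and are unaffected by a fixed shift of time. In particular, they hold for $T^{k-s}x^s$ for each fixed $s$. By Theorem 3.3(i), $\sup_{k\ge s}\|x^k-T^{k-s}x^s\|\to0$ almost surely along $s=2^j$. Since $\Psi$ and $\nabla\Psi$ are Lipschitz, the three limits also hold for $x^k$. Now apply (21). ∎

## 5 Conclusion

On smooth convex sums with $\lambda<1/(2L)$, every member of the SVAG family between SAG and SAGA follows gradient descent over an infinite horizon. This proves the conjecture of Morin and Giselsson for regularly varying rates, in the worst case over starting points on each fixed problem. On separable logistic regression it proves the conjecture for almost every run. On ill-conditioned quadratics, the bias changes the generic exponent only at second order. For cocoercive operators it can change the leading term.

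Some cases remain open. We do not cover $\theta\notin[1,n]$, or the endpoint $\lambda=1/(2L)$ used in the experiments of [1]. For rates between polynomial and linear, Theorems 3.1 and 3.2 apply, but we have not shown that the leading constant is independent of the bias.
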